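# Language learning from examples and from queries over hypothesis spaces of arbitrary Turing degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Lange, and Zilles compared Gold-style learning of recursively enumerable (r.e.) languages with learning from superset and disjointness queries. Their query learners use hypothesis spaces that are r.e. or r.e. in the halting set $K$. We ask how much the power of a query learner reveals about its hypothesis space, and which properties of these two choices are responsible for the known hierarchy.

We allow uniformly $A$-r.e. hypothesis spaces for an arbitrary set $A$ and characterize all inclusions among the resulting query types. We also characterize all inclusions, in either direction, between these types and the five Gold-style types of the known hierarchy.

The classes learnable from disjointness queries determine the Turing degree of $A$, while those learnable from superset queries do not. Disjointness queries can replace all limit learners exactly when $A$ has PA degree. If only recursive languages are to be learned, the condition is that $A$ is high or has PA degree. Superset queries coincide with conservative learning relative to some oracle exactly when $A$ is hyperimmune-free.

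*Key words:* Inductive inference, query learning, hypothesis spaces, Turing degrees

## 1 Introduction

A learner in the model of Gold [9] watches an enumeration of an unknown language and may revise its conjecture finitely often. A learner in the model of Angluin [3] may question a teacher, but has only one conjecture. Lange and Zilles [16] found that, on indexable classes, several versions of the two models have the same power. Jain, Lange, and Zilles [10] extended the comparison to all classes of r.e. languages. There most of the equalities become proper inclusions, and Gold-style types alternate with query types in a hierarchy.

One climbs this hierarchy by enlarging the hypothesis space. For instance, disjointness queries about r.e. sets are too weak to replace all limit learners, whereas disjointness queries about $K$-r.e. sets are strong enough. With only two spaces to compare, one cannot tell which property of $K$ causes the change. Nor can one tell whether hypothesis spaces of different complexity must differ in learning power. The latter is not a matter of relativizing known proofs, because the learner stays recursive and the target languages stay r.e.

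We therefore study the types $\mathit{DisQ}_A$ and $\mathit{SupQ}_A$ of learning from disjointness and superset queries over uniformly $A$-r.e. hypothesis spaces. Our main result is a dichotomy. On classes of recursive languages, $\mathit{DisQ}_A$ is included in $\mathit{DisQ}_B$ iff $A\le_T B$ or $A''\le_T B'$. It follows that $\mathit{DisQ}_A=\mathit{DisQ}_B$ iff $A\equiv_T B$. We characterize the other three kinds of inclusion between query types as well, and we treat all four for both recursive and r.e. languages. For superset queries, every strict increase of the degree increases the learning power, yet incomparable degrees may have the same power.

The comparison with Gold-style learning shows that the results of [10] have quite different causes. Replacing limit learners by disjointness queries takes precisely a PA degree, so a low set can suffice. Replacing behaviorally correct learners takes $K$ itself for disjointness queries, and a high degree for superset queries. The one equality that survives in [10] for arbitrary classes, between superset queries and conservative learning with an oracle, extends precisely to the hyperimmune-free degrees.

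Apart from [10,16], the closest earlier work concerns degrees of inferability, where an oracle is given to a Gold-style learner; see Fortnow et al. [8], Jain and Sharma [11], and Kummer and Stephan [15]. For learning functions in the limit, all high oracles are equivalent (Adleman and Blum [1]), and the useless nonrecursive oracles are those of 1-generic degree below $K$ (Slaman and Solovay [20]). Neither collapse occurs for our query types. Stephan [22] combined oracles with logical queries about a function, and Case, Jain, and Sharma [6] studied limiting programs as hypotheses. We know of no earlier classification of superset or disjointness query learning by the degree of the hypothesis space.

## 2 Preliminaries

For recursion theory we refer to Soare [21]. Words are identified with natural numbers. $W_i^A$ is the domain of the $i$-th partial $A$-recursive function $\varphi^A_i$, and $W^A_{i,s}$ is its finite part enumerated within $s$ steps, with $W^A_{i,0}=\emptyset$. The oracle $\emptyset$ is omitted. $A'$ is the jump of $A$, and $K=\emptyset'$. We fix a recursive function $r$ with
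$$x\in W_i^A\iff r(i,x)\in A'.$$

The set $\mathit{Inf}^A=\{i\mid W_i^A\text{ is infinite}\}$ has the degree of $A''$, and its complement is $A'$-r.e. Hence:

$$\text{if } A'\le_T C \text{ and } \mathit{Inf}^A \text{ is } C\text{-r.e., then } A''\le_T C. \tag{1}$$

$A$ is *high* if $K'\le_T A'$. $A$ has *PA degree* if it computes a total $\{0,1\}$-valued extension of the partial function $\theta(n)=\min(1,\varphi_n(n))$. In that case, for each uniform sequence $(P_k)$ of $\Pi^0_1$ classes of sets, there is a uniformly $A$-recursive sequence $(X_k)$ with $X_k\in P_k$ whenever $P_k\ne\emptyset$. There are low PA degrees [13].

$A$ is *$B$-dominated* if each total $A$-recursive function is majorized by a total $B$-recursive function. It is *hyperimmune-free* if it is $\emptyset$-dominated. By a relativized theorem of Miller and Martin [17], if $B\le_T A\le_T B'$ and $A$ is $B$-dominated, then $A\le_T B$.

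For $n\in\mathbb N\cup\{\infty\}$ let $I_n=\{m\in\mathbb N\mid m<n\}$. The string of the first $n$ bits of $A$ is $A{\upharpoonright}n$, and $\preceq$ is the prefix relation. The copy of a set $S$ with *tag* $i$ is
$$i*S=\{\langle i,0\rangle\}\cup\{\langle i,m+1\rangle\mid m\in S\}.$$
All target classes consist of non-empty r.e. languages. For inference types $\mathcal I$ and $\mathcal J$, we write $\mathcal I\sqsubseteq\mathcal J$ if every class of *recursive* languages in $\mathcal I$ belongs to $\mathcal J$.

### 2.1 Gold-style language learning

A *text* for $L$ is an infinite sequence whose set of entries, its *content*, is $L$. An *inductive inference machine* (IIM) maps finite sequences to indices, which are always interpreted in $(W_i)_{i\in\mathbb N}$.

An IIM learns $L$ *in the limit* [9] if, on each text for $L$, its outputs converge to an index of $L$. It learns $L$ *conservatively* [2] if, in addition, it gives up only hypotheses that fail to contain the data seen. It learns $L$ *behaviorally correctly* [7] if, on each text for $L$, almost all its outputs are indices of $L$. The classes learnable by a single IIM in these senses form the types $\mathit{LimTxt}$, $\mathit{ConsvTxt}$, and $\mathit{BcTxt}$. A suffix $[C]$ means that the IIM has the oracle $C$.

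Limit learners may be assumed total. If $M$ learns $L$ in the limit, there is a *locking sequence* [5]: a finite sequence $\sigma$ over $L$ such that $W_{M(\sigma)}=L$ and $M(\sigma\tau)=M(\sigma)$ for all finite sequences $\tau$ over $L$.

### 2.2 Language learning via queries

A *query learner* is an algorithm, without oracle, that asks finitely many questions about the target $L$ and then halts with an index of $L$. A (restricted) *superset query* for $V$ asks whether $L\subseteq V$. A (restricted) *disjointness query* for $V$ asks whether $L\cap V=\emptyset$. The answers are 'yes' and 'no'. Queries and the final hypothesis are indices in one hypothesis space.

$\mathit{SupQ}_A$ and $\mathit{DisQ}_A$ are the collections of classes learnable from the respective queries over some uniformly $A$-r.e. hypothesis space. By the s-m-n theorem, this space can be taken to be $(W_i^A)_{i\in\mathbb N}$. Both types are monotone in $A$ with respect to $\le_T$. The subscripts $\emptyset$ and $K$ correspond to 'r.e.' and '$K$-r.e.' in [10].

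## 3 Learning with r.e. and $K$-r.e. hypothesis spaces

Figure 1 lists the results of Jain, Lange, and Zilles [10] on arbitrary classes of r.e. languages, together with the classical inclusions among the Gold-style types. We use them freely.

$$
\begin{gathered}
\mathit{DisQ}_\emptyset\subset \mathit{LimTxt}\subset \mathit{SupQ}_\emptyset=\mathit{ConsvTxt}[K]\subset \mathit{LimTxt}[K]\subset \mathit{DisQ}_K\subset \mathit{SupQ}_K\\
\mathit{ConsvTxt}\subset \mathit{LimTxt}\subset \mathit{BcTxt}\subset \mathit{LimTxt}[K]\\
\mathit{DisQ}_\emptyset\;\#\;\mathit{ConsvTxt}\qquad\qquad \mathit{SupQ}_\emptyset\;\#\;\mathit{BcTxt}
\end{gathered}
$$

Fig. 1. The known hierarchy. Here $\subset$ is proper inclusion and $\#$ is incomparability.

## 4 Learning with $A$-r.e. hypothesis spaces

We first put learners into a common form. We then determine when one query type is included in another, and finally turn to the Gold-style types of Figure 1.

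### 4.1 A normal form

The following notion is a variant of the tell-tale families in [2,23]. The simulations in Lemma 1 follow ideas of [10,16].

Let $D$ be a finite set. A *superset certificate* $(D,H)$ *fits* $L$ if $D\subseteq L\subseteq H$. A *disjointness certificate* $(D,V,H)$ *fits* $L$ if $D\subseteq L$ and $V\cap L=\emptyset$. A set of certificates of one kind is a *scheme* for $\mathcal C$ if it is

- *complete*: each $L\in\mathcal C$ is fitted by one of its certificates, and
- *sound*: whenever one of its certificates fits some $L\in\mathcal C$, then $H=L$.

In a *$(C,A)$-scheme*, the sets $D$ are given explicitly, the sets $V$ and $H$ are given by $A$-r.e. indices, and the set of these descriptions is $C$-r.e.

**Lemma 1**

1. *$\mathcal C\in\mathit{SupQ}_A$ iff $\mathcal C$ has a superset $(A',A)$-scheme.*
2. *$\mathcal C\in\mathit{DisQ}_A$ iff $\mathcal C$ has a disjointness $(A',A)$-scheme.*
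3. *Each class in $\mathit{ConsvTxt}[C]$ has a superset $(C,\emptyset)$-scheme. The converse holds if $K\le_T C$.*
4. *Each class in $\mathit{LimTxt}[C]$ has a superset $(C',\emptyset)$-scheme. The converse holds if $K\le_T C$.*

*Proof. ad 1 and 2.* A learner of either kind can decide whether $k\in A'$. It asks about the set that equals $\mathbb N$ if $k\in A'$ and is empty otherwise. It can decide whether $x\in L$ by asking about $\mathbb N\setminus\{x\}$ or $\{x\}$, respectively. So it can enumerate an $(A',A)$-scheme, find a certificate fitting the target, and output $H$.

Conversely, let a query learner be given. Enumerate all finite sequences of answers on which it halts. For each such run, let $Y_1,\dots,Y_k$ be the sets answered 'yes', let $N_1,\dots,N_l$ be those answered 'no', and let $H$ be the hypothesis. For superset queries, list $(D,H\cap Y_1\cap\dots\cap Y_k)$ for all finite $D$ contained in no $N_j$. For disjointness queries, list $(D,Y_1\cup\dots\cup Y_k,H)$ for all finite $D$ meeting every $N_j$. These lists are $A'$-r.e. If a certificate fits $L$, then its run is the true run on $L$, which gives soundness. The true run on $L\in\mathcal C$ yields a certificate fitting $L$.

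*ad 3.* For a conservative learner $M$, list $(\mathit{content}(\sigma),W_{M(\sigma)})$ whenever $M(\sigma)$ is defined. This is complete. If such a certificate fits $L\in\mathcal C$, then $M$ cannot change its mind after $\sigma$ on a text for $L$. So $W_{M(\sigma)}=L$.

For the converse, the learner keeps its hypothesis as long as it contains the data, which $K$ decides. Otherwise, after $n$ data, it takes the first of the first $n$ certificates that fits the set of data and conjectures $H$. If there is none, it conjectures $\emptyset$. A conjecture $H\supseteq L$ is correct by soundness and is kept forever. Any other conjecture is eventually refuted. For large $n$ the search returns the first certificate fitting $L$, so the learner succeeds.

*ad 4.* For a total limit learner $M$, list $(\mathit{content}(\sigma),W_{M(\sigma)})$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $W_{M(\sigma)}$. This condition is $C'$-decidable. Soundness follows as in 3, and locking sequences give completeness.

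For the converse, write membership of a certificate $c$ in the scheme as $\exists u\forall v\,R(c,u,v)$ with $R\le_T C$. After $n$ data, use the least $\langle c,u\rangle\le n$, if any, such that $c$ fits the set of data and $R(c,u,v)$ holds for all $v\le n$. This choice converges to a member of the scheme that fits the target. □

**Lemma 2**

1. *$\mathit{DisQ}_A\subseteq\mathit{SupQ}_A$.*
2. *If $A''\le_T C$, then each class in $\mathit{SupQ}_A$ has a superset $(C,\emptyset)$-scheme.*
3. *A class with a superset $(B',\emptyset)$-scheme is in $\mathit{SupQ}_B$. It is in $\mathit{DisQ}_B$ if $K\le_T B$, or if $B$ is high and all its languages are recursive.*
4. *A target class $\{i*S_i\mid i\in X\}$ is in $\mathit{DisQ}_A$ if some partial $A'$-recursive function maps each $i\in X$ to an $A$-r.e. index of $S_i$.*

*Proof.* For 1, replace $(D,V,H)$ by $(D,H)$ if $V\cap H=\emptyset$, and discard it otherwise. For 2, replace $(D,H)$ by all $(D,W_e)$ with $W_e=H$.

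The first assertion of 3 follows from Lemma 1. If $K\le_T B$, replace $(D,H)$ by $(D,\overline H,H)$. If $B$ is high, replace it by all $(D,W_e,H)$ with $W_e=\overline H$, a condition decidable in $K'$.

For 4, use the certificates $(i*\emptyset,\emptyset,i*W^A_{f(i)})$, where $f$ is the given function. □

For lower bounds we use a coding of a kind familiar from inference degrees, cf. [11,15]. Let
$$\mathcal C_X=\{i*\mathbb N\mid i\in X\}\cup\{i*I_n\mid i\notin X,\ n\in\mathbb N\}.$$

**Lemma 3** *$\mathcal C_X\in\mathit{ConsvTxt}[X]$, and $\mathcal C_X\in\mathit{DisQ}_A$ if $X\le_T A'$. If $B\le_T C$ and $\mathcal C_X$ has a superset $(C,B)$-scheme, then $X$ is $C$-r.e.*

*Proof.* A conservative learner reads the tag $i$. It conjectures $i*\mathbb N$ if $i\in X$, and the set of data otherwise. A disjointness scheme consists of $(i*\emptyset,\emptyset,i*\mathbb N)$ for $i\in X$ and $(i*I_n,\{\langle i,n+1\rangle\},i*I_n)$ for $i\notin X$.

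For any superset scheme, $i\in X$ iff there are a certificate $(D,H)$ and an $n\in\mathbb N$ with $D\subseteq i*I_n$ and $i*I_{n+1}\subseteq H$. Here 'only if' is completeness and 'if' is soundness. The condition is $C$-r.e. □

Our two dichotomies rest on a case distinction modeled on the easy/hard argument of Kadin [14].

**Lemma 4** *Let $X\subseteq\mathbb N$, and let $U$ and $Z$ be $C$-r.e. sets such that, for all $p=\langle x,y\rangle$,*

- *(i) if $x\in X$, then $p\in U$;*
- *(ii) if $p\in U$, $x\notin X$, and $y\in X$, then $p\in Z$;*
- *(iii) if $p\in Z$, then $y\in X$.*

*Then $X$ is $C$-r.e.*

*Proof.* Suppose that some $y\in X$ has $\langle x,y\rangle\notin U$ for all $x\notin X$. Then $X=\{x\mid\langle x,y\rangle\in U\}$ by (i). If there is no such $y$, then $X=\{y\mid\exists x\,\langle x,y\rangle\in Z\}$ by (ii) and (iii). □

### 4.2 Results for superset queries

Since targets are r.e., a simulation has to reproduce an $A$-r.e. set only as far as r.e. sets can detect. To express this, call a sequence $(W^B_{f(n)})_{n\in\mathbb N}$ with $f\le_T C$ a *$(C,B)$-list*. Such a list is

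- *inner for $A$* if its members are subsets of $A'$ and each r.e. subset of $A'$ is contained in one of them;
- *outer for $A$* if its members are supersets of $A'$ and each r.e. set disjoint from $A'$ is disjoint from one of them.

**Lemma 5** *For $B\le_T C$ the following are equivalent.*

- *(a) Each class in $\mathit{SupQ}_A$ has a superset $(C,B)$-scheme.*
- *(b) Each class of recursive languages in $\mathit{DisQ}_A$ has a superset $(C,B)$-scheme.*
- *(c) $A'\le_T C$, and there is an inner $(C,B)$-list for $A$.*

*Proof.* (a) implies (b) by Lemma 2(1).

Assume (b). Lemma 3, applied to $A'$ and its complement, gives $A'\le_T C$. Let $\ell_e=\sup\{s\mid W_{e,s}\subseteq A'\}\le\infty$. The sets $I_{\ell_e}$ are recursive and uniformly $A$-r.e. By Lemma 2(4) and (b), the class $\{e*I_{\ell_e}\mid e\in\mathbb N\}$ has a superset $(C,B)$-scheme. For each of its certificates $(D,H)$ and each $e$ with $D\subseteq e*I_{\ell_e}$, list the $B$-r.e. set
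$$\bigcup\{W_{e,s}\mid s\in\mathbb N,\ e*I_s\subseteq H\}.$$
By soundness, $e*I_s\subseteq H$ implies $s\le\ell_e$. So the listed set is contained in $A'$. If $W_e\subseteq A'$, then $\ell_e=\infty$, and a certificate fitting $e*\mathbb N$ contributes $W_e$ itself. This proves (c).

Assume (c), with inner list $(U_n)$. In a superset $(A',A)$-scheme, replace each $(D,W_j^A)$ by all
$$(D,\{x\mid r(j,x)\in U_n\}),\qquad n\in\mathbb N.$$
The new second components are subsets of $W_j^A$, so soundness is preserved. If $W_j^A$ is a target language, then $\{r(j,x)\mid x\in W_j^A\}$ is an r.e. subset of $A'$. Hence one of the new components equals $W_j^A$, and completeness is preserved. □

Taking $C=B'$ settles all inclusions of query types in $\mathit{SupQ}_B$.

**Theorem 1** *The statements $\mathit{SupQ}_A\subseteq\mathit{SupQ}_B$ and $\mathit{DisQ}_A\subseteq\mathit{SupQ}_B$, and their versions with $\sqsubseteq$, are all equivalent. They hold iff $A'\le_T B'$ and there is an inner $(B',B)$-list for $A$.*

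When $B\le_T A$, inner lists express a classical property.

**Lemma 6** *Let $B\le_T A$. There is an inner $(A',B)$-list for $A$ iff $A$ is $B$-dominated.*

*Proof.* Suppose $A$ is $B$-dominated. Fix an $A$-recursive enumeration $(A'_t)$ of $A'$. List the set $\bigcup\{W_{e,s}\mid\varphi_k^B(s)\text{ is defined}\}$ for each pair $(e,k)$ such that $W_{e,s}\subseteq A'_{\varphi^B_k(s)}$ whenever $\varphi_k^B(s)$ is defined. This condition is $\Pi_1^A$, and all listed sets are contained in $A'$. If $W_e\subseteq A'$, choose a total $\varphi^B_k$ majorizing $s\mapsto\min\{t\mid W_{e,s}\subseteq A'_t\}$. Then $(e,k)$ contributes $W_e$.

Conversely, let an inner list be given. There is an $R\le_T A$ such that the index $k$ is listed iff $\exists u\forall v\,R(k,u,v)$. Let $g\le_T A$. Call $m$ *blocked for $i$* if
$$(\exists k,u\le m)\ \big[\,r(i,m)\in W^B_{k,g(m)}\text{ and }\forall v\,R(k,u,v)\,\big].$$
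Since $B\le_T A$, this is a $\Pi_1^A$ condition. By the recursion theorem, there is an $i$ such that $W_i^A$ consists of the numbers not blocked for $i$.

If $m$ were blocked for $i$, then $r(i,m)$ would lie in a listed set, hence in $A'$. So $m\in W_i^A$, a contradiction. Thus nothing is blocked, and $\{r(i,m)\mid m\in\mathbb N\}$ is an r.e. subset of $A'$. It is contained in some $W_k^B$ such that $\forall v\,R(k,u,v)$ holds for some $u$. The function $h(m)=\min\{s\mid r(i,m)\in W^B_{k,s}\}$ is total and $B$-recursive. For $m\ge k,u$ we have $g(m)<h(m)$, because $m$ is not blocked. A finite modification of $h$ majorizes $g$. □

We can now say exactly how far the equality $\mathit{SupQ}_\emptyset=\mathit{ConsvTxt}[K]$ extends.

**Theorem 2**

1. *$\mathit{SupQ}_A=\mathit{ConsvTxt}[C]$ iff $A$ is hyperimmune-free and $C\equiv_T A'$.*
2. *If $B<_T A$, then $\mathit{DisQ}_A\setminus\mathit{SupQ}_B$ contains a class of recursive languages.*

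*Proof. ad 1.* Assume equality. Lemma 3, applied to $C$ and $\overline C$, gives $C\le_T A'$. By Lemmas 1(3) and 5, we have $A'\le_T C$, and there is an inner $(C,\emptyset)$-list for $A$. So $A$ is hyperimmune-free by Lemma 6.

Conversely, under the stated conditions, Lemmas 1, 5, and 6 show that both types consist of the classes with a superset $(A',\emptyset)$-scheme.

*ad 2.* Otherwise Theorem 1 gives $A'\le_T B'$ and an inner $(B',B)$-list for $A$. This is also an $(A',B)$-list, so $A$ is $B$-dominated by Lemma 6. As $B\le_T A\le_T B'$, the theorem of Miller and Martin yields $A\le_T B$, a contradiction. □

### 4.3 Results for disjointness queries

Replacing superset queries by disjointness queries costs one jump. The lower bound adapts the idea behind Theorem 9 in [10].

**Theorem 3**

1. *$\mathit{SupQ}_A\sqsubseteq\mathit{DisQ}_B$ iff $A''\le_T B'$.*
2. *$\mathit{SupQ}_A\subseteq\mathit{DisQ}_B$ iff $A''\le_T B'$ and $K\le_T B$.*

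*Proof.* If $A''\le_T B'$, then $B$ is high. So both conditions are sufficient by Lemma 2(2) and (3). We prove that they are necessary.

*ad 1.* Lemma 2(1) and Theorem 1 give $A'\le_T B'$. Let $n_i=\mathrm{card}(W_i^A)\le\infty$. Consider the class of all $i*I_{n_i}$ and all $i*I_n$ with $n_i<n<\infty$. The certificates $(i*\emptyset,i*I_{n_i})$ and $(i*I_n,i*I_n)$, for $i,n\in\mathbb N$, show that it is in $\mathit{SupQ}_A$.

Take a disjointness $(B',B)$-scheme for this class. If $n_i=\infty$, some certificate fits $i*\mathbb N$. If $n_i<\infty$, none does, since it would fit $i*I_n$ for all large $n$. Whether a certificate fits $i*\mathbb N$ is $B'$-decidable. So $\mathit{Inf}^A$ is $B'$-r.e., and (1) applies.

*ad 2.* It remains to obtain $K\le_T B$. The classical class $\mathcal E=\{K\cup\{x\}\mid x\in\mathbb N\}$, see [19], is in $\mathit{SupQ}_\emptyset$ by the certificates $(\{x\},K\cup\{x\})$. In a disjointness scheme for $\mathcal E$, a certificate $(D,V,H)$ fitting $K$ fits no $K\cup\{x\}$ with $x\notin K$. Hence $V=\overline K$. Thus $\mathcal E\in\mathit{DisQ}_B$ implies $K\le_T B$. □

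The next theorem is the dichotomy announced in the introduction. If $B$ does not compute $A$, then simulating disjointness queries takes the same jump as simulating superset queries.

**Theorem 4**

1. *$\mathit{DisQ}_A\sqsubseteq\mathit{DisQ}_B$ iff $A\le_T B$ or $A''\le_T B'$.*
2. *$\mathit{DisQ}_A\subseteq\mathit{DisQ}_B$ iff either $A\le_T B$, or $A''\le_T B'$ and there is an outer $(B',B)$-list for $A$.*

*Proof. ad 1.* Sufficiency follows from monotonicity, Lemma 2(1), and Theorem 3(1).

For necessity, assume $\mathit{DisQ}_A\sqsubseteq\mathit{DisQ}_B$ and $A\not\le_T B$. Then $A'\le_T B'$ by Lemma 2(1) and Theorem 1. Let $X=\mathit{Inf}^A$ and $n_i=\mathrm{card}(W^A_i)$. For $p=\langle x,y\rangle$ put
$$S_p=I_{n_x}\cup\big((A\oplus\overline A)\cap I_{n_y}\big),\qquad L_p=p*S_p .$$
These sets are uniformly $A$-r.e., and there are three cases.

- If $x\in X$, then $S_p=\mathbb N$.
- If $x,y\notin X$, then $S_p$ is finite.
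- If $x\notin X$ and $y\in X$, then $S_p$ is a finite variant of $A\oplus\overline A$, so it is not $B$-r.e.

By Lemma 2(4),
$$\mathcal C=\{L_{\langle x,y\rangle}\mid x\in X\text{ or }y\notin X\}$$
is a class of recursive languages in $\mathit{DisQ}_A$. Fix a disjointness $(B',B)$-scheme for it. Let $U$ be the set of all $p$ for which the scheme contains a certificate $(D,V,H)$ with
$$D\subseteq L_p\quad\text{and}\quad V\cap(p*\mathbb N)=\emptyset .$$
Let $Z$ be the set of all $p$ for which it contains such a certificate with $H\ne L_p$. Membership in $L_p$ and in $H$ is uniformly $B'$-decidable, and so is the condition on $V$. Hence $U$ and $Z$ are $B'$-r.e.

We check the conditions of Lemma 4. If $x\in X$, then $L_p=p*\mathbb N$ is in $\mathcal C$, so (i) holds by completeness. In the situation of (ii), $H$ is $B$-r.e. and $L_p$ is not, so $H\neq L_p$. For (iii), a certificate witnessing $p\in Z$ fits $L_p$ and has $H\ne L_p$. By soundness $L_p\notin\mathcal C$, so $y\in X$. Thus $X$ is $B'$-r.e., and $A''\le_T B'$ by (1).

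*ad 2.* The case $A\le_T B$ is clear. Suppose $A''\le_T B'$, and let $(O_n)$ be an outer list. In a disjointness $(A',A)$-scheme, replace $(D,W^A_k,H)$ by all
$$(D,\{x\mid r(k,x)\in O_n\},W_e)\qquad\text{with } n\in\mathbb N\text{ and }W_e=H .$$
This gives a $B'$-r.e. set of certificates. The middle components contain $W_k^A$, so soundness is preserved. If the old certificate fits a target $L$, then $\{r(k,x)\mid x\in L\}$ is r.e. and disjoint from $A'$. It is therefore disjoint from some $O_n$, and a new certificate fits $L$.

Conversely, assume the inclusion. In view of 1, we have $A'\le_T B'$ and need only produce an outer list. For each $e$ with $W_e\cap A'=\emptyset$, take the languages $e*W_e$ and $e*(W_e\cup\{x\})$ for $x\in A'$. The resulting class is in $\mathit{DisQ}_A$ by the certificates
$$(e*\emptyset,\ \{\langle e,z+1\rangle\mid z\in A'\},\ e*W_e)\quad\text{and}\quad(e*\{x\},\ \emptyset,\ e*(W_e\cup\{x\})).$$
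Take a disjointness $(B',B)$-scheme for it. Using $B'$, we can recognize the relevant $e$ and find a certificate $(D,V,H)$ fitting $e*W_e$. The set $\{x\mid\langle e,x+1\rangle\in V\}$ is disjoint from $W_e$, and by soundness it contains $A'$. These sets form an outer list. □

**Corollary 1** *$\mathit{DisQ}_A=\mathit{DisQ}_B$ iff $A\equiv_T B$. The same holds when both types are restricted to classes of recursive languages.*

*Proof.* Inclusion in both directions gives $A'\equiv_T B'$. This rules out $A''\le_T B'$ and $B''\le_T A'$. Now apply Theorem 4(1). □

Two cases illustrate the role of outer lists.

If $A$ is r.e., then $\mathit{DisQ}_A\subseteq\mathit{DisQ}_B$ iff $A\le_T B$. To see this, let $W_k^A=\overline A$. Some member $O$ of an outer list avoids $\{r(k,x)\mid x\in A\}$. Then $\overline A=\{x\mid r(k,x)\in O\}$ is $B$-r.e.

If $A$ is 1-generic, then $A''\le_T B'$ suffices. Indeed, let $O_n$ be the r.e. set of all $x$ such that $\varphi_x^\tau(x)$ converges for some string $\tau\succeq A{\upharpoonright}n$. Then $O_n\supseteq A'$. For an r.e. set $W$ disjoint from $A'$, the strings $\tau$ making some $\varphi^\tau_x(x)$ with $x\in W$ converge form an r.e. set containing no prefix of $A$. By genericity, some $O_n$ avoids $W$.

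### 4.4 Results for Gold-style learners

Since $\mathit{ConsvTxt}\subseteq\mathit{LimTxt}\subseteq\mathit{ConsvTxt}[K]=\mathit{SupQ}_\emptyset$, these types are contained in every $\mathit{SupQ}_A$. For disjointness queries there is a threshold, and it depends on whether the target languages are recursive.

**Theorem 5** *Let $\mathcal G$ be $\mathit{ConsvTxt}$ or $\mathit{LimTxt}$.*

1. *$\mathcal G\subseteq\mathit{DisQ}_A$ iff $A$ has PA degree.*
2. *$\mathcal G\sqsubseteq\mathit{DisQ}_A$ iff $A$ has PA degree or is high.*

*Proof.* There are two parts.

Part 1. The conditions are sufficient for $\mathit{LimTxt}$.

Part 2. The conditions are necessary for $\mathit{ConsvTxt}$.

*Proof of Part 1.* For high $A$, use Lemmas 1(4) and 2(3). Now let $A$ have PA degree, and let the total IIM $M$ learn $\mathcal C$ in the limit. For each finite sequence $\sigma$, consider the $\Pi_1^0$ class
$$P_\sigma=\{X\supseteq W_{M(\sigma)}\mid M(\sigma\tau)=M(\sigma)\text{ for all finite sequences }\tau\text{ over }X\}.$$
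Choose uniformly $A$-recursive sets $X_\sigma$ with $X_\sigma\in P_\sigma$ whenever $P_\sigma\neq\emptyset$. For each $\sigma$ with $P_\sigma\ne\emptyset$, a $K$-decidable condition, list
$$(\mathit{content}(\sigma),\ \overline{X_\sigma},\ W_{M(\sigma)}).$$
If this certificate fits $L\in\mathcal C$, then $\mathit{content}(\sigma)\subseteq L\subseteq X_\sigma$. So $M$ never changes its mind after $\sigma$ on a text for $L$, and $W_{M(\sigma)}=L$. If $\sigma$ is a locking sequence for $L$, then $L\in P_\sigma$. So its certificate is listed, and it fits $L$ because $X_\sigma\supseteq W_{M(\sigma)}=L$.

*Proof of Part 2.* We truncate $\theta$ in a way reminiscent of Jockusch [12], where the degrees that are high or PA also arise. For $p=\langle x,y\rangle$, compute $\psi_p(n)$ by running two searches in parallel and using the first that succeeds:

- wait until $\mathrm{card}(W_x)>n$, and return $0$;
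- wait until $\mathrm{card}(W_y)>n$ and $\theta(n)$ converges, and return $\theta(n)$.

Let $L_p=p*\{2n+\psi_p(n)\mid\psi_p(n)\text{ is defined}\}$. Let $\mathcal F$ consist of all $p*S$ where $S$ is finite and contains some pair $\{2n,2n+1\}$. No $L_p$ contains a tagged pair. So
$$\mathcal P=\mathcal F\cup\{L_p\mid p\in\mathbb N\}$$
is in $\mathit{ConsvTxt}$: conjecture $L_p$ until a pair appears, and the set of data from then on.

Call $V$ *$p$-full* if, for every $n$, it contains $\langle p,2n+c+1\rangle$ for some $c\in\{0,1\}$. We need two observations.

(a) In a disjointness scheme for a class containing $\mathcal F\cup\{L_p\}$, each certificate $(D,V,H)$ fitting $L_p$ has a $p$-full $V$. Otherwise it would also fit some language $D\cup(p*\{2n,2n+1\})\in\mathcal F$.

(b) If some $A$-r.e. set $V$ is $p$-full and disjoint from $L_p$, then $A$ computes a total $\{0,1\}$-valued extension of $\psi_p$. On input $n$, find $c$ with $\langle p,2n+c+1\rangle\in V$ and return $1-c$.

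Let $X=\mathit{Inf}^{\,\emptyset}$. If $x\notin X$ and $y\in X$, then $\psi_p$ is a finite variant of $\theta$. So by (a) and (b), $\mathcal P\in\mathit{DisQ}_A$ implies that $A$ has PA degree. This proves necessity in 1.

For 2, remove from $\mathcal P$ the languages $L_p$ with $x\notin X$ and $y\in X$. For the remaining $p$, the function $\psi_p$ is total or finite, so all remaining languages are recursive. Suppose this subclass has a disjointness $(A',A)$-scheme and $A$ does not have PA degree.

Let $U$ be the set of $p$ such that some certificate fits $L_p$. Let $Z$ be the set of $p$ such that some certificate fits $L_p$ and its set $V$ is not $p$-full. Both sets are $A'$-r.e. In Lemma 4, (i) holds by completeness, (ii) by (b), and (iii) by (a). Hence $X$ is $A'$-r.e., and $A$ is high by (1). □

For the three larger Gold-style types, PA degrees no longer suffice.

**Theorem 6** *Let $\mathcal G$ be $\mathit{ConsvTxt}[K]$, $\mathit{BcTxt}$, or $\mathit{LimTxt}[K]$.*

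1. *$\mathcal G\subseteq\mathit{DisQ}_A$ iff $K\le_T A$, and $\mathcal G\sqsubseteq\mathit{DisQ}_A$ iff $A$ is high.*
2. *If $\mathcal G$ is one of the last two types, then $\mathcal G\subseteq\mathit{SupQ}_A$ iff $\mathcal G\sqsubseteq\mathit{SupQ}_A$ iff $A$ is high.*

*Proof.* As $\mathcal G\subseteq\mathit{LimTxt}[K]$, each class in $\mathcal G$ has a superset $(K',\emptyset)$-scheme. So all conditions are sufficient by Lemma 2(3).

The class $\mathcal E$ from Theorem 3 lies in $\mathit{SupQ}_\emptyset=\mathit{ConsvTxt}[K]$. It also lies in $\mathit{BcTxt}$, by conjecturing the union of $K$ and the data. So $\mathcal G\subseteq\mathit{DisQ}_A$ implies $K\le_T A$. By Theorem 3(1), $\mathit{ConsvTxt}[K]\sqsubseteq\mathit{DisQ}_A$ implies that $A$ is high. Everything else follows once we show that $\mathit{BcTxt}\sqsubseteq\mathit{SupQ}_A$ implies that $A$ is high.

Fix a $K$-recursive enumeration of $K'$. Let $m_i$ be the stage at which $i$ appears, and let $m_i=0$ if $i\notin K'$. Consider
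$$\mathcal C=\{i*\mathbb N\mid i\in\mathbb N\}\cup\{i*I_n\mid n<m_i\}.$$
The relation $n<m_i$ is $\Sigma_2$. So there is a recursive $h$ such that $W_{h(i,n)}$ is finite iff $n<m_i$. After $t$ data with tag $i$, let $n$ be least such that $i*I_n$ contains the data. Conjecture the r.e. set that equals $i*\mathbb N$ if $\mathrm{card}(W_{h(i,n)})\ge t$, and $i*I_n$ otherwise. This shows $\mathcal C\in\mathit{BcTxt}$.

Given a superset $(A',A)$-scheme for $\mathcal C$ and a number $i$, use $A'$ to find a certificate $(D,H)$ and an $n$ with $D\subseteq i*I_n$ and $i*I_{n+1}\subseteq H$. These exist by completeness, and $n\ge m_i$ by soundness. So $i\in K'$ iff $i$ appears by stage $n$. Hence $K'\le_T A'$. □

We turn to the opposite direction, replacing query learners by Gold-style learners.

**Theorem 7** *$\mathit{DisQ}_A\subseteq\mathit{LimTxt}[K]$ iff $\mathit{SupQ}_A\subseteq\mathit{LimTxt}[K]$ iff $A''\le_T K'$.*

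*Proof.* Sufficiency follows from Lemmas 2(1), 2(2), and 1(4). Suppose $\mathit{DisQ}_A\subseteq\mathit{LimTxt}[K]$. By Lemmas 1(4) and 5, we have $A'\le_T K'$, and there is an inner $(K',\emptyset)$-list $(U_n)$ for $A$. Choose a recursive $q$ with $q(i,m)\in A'$ iff $\mathrm{card}(W_i^A)\ge m$. Then
$$i\in\mathit{Inf}^A\iff\exists n\ \{q(i,m)\mid m\in\mathbb N\}\subseteq U_n .$$
Inclusion between r.e. sets is $K'$-decidable. So $\mathit{Inf}^A$ is $K'$-r.e., and (1) applies. □

For behaviorally correct learners the answer is different. No nonrecursive $A$ is weak enough, not even the 1-generic sets below $K$ that are useless in [20].

**Theorem 8** *$\mathit{DisQ}_A\subseteq\mathit{BcTxt}$ iff $A$ is recursive.*

*Proof.* For recursive $A$, see Figure 1. The converse has two parts.

Part 1. If $\mathit{DisQ}_A\subseteq\mathit{BcTxt}$, then $A\le_T K$.

Part 2. If $A\le_T K$ is nonrecursive, then $\mathit{DisQ}_A\not\subseteq\mathit{BcTxt}$.

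Let $(M_e)$ enumerate all IIMs. For $p=\langle e,i\rangle$ and a finite sequence $\tau$, run $M_e$ on $\langle p,0\rangle,\langle p,\tau(0)+1\rangle,\langle p,\tau(1)+1\rangle,\dots$. Let $H_p(\tau)$ be the set of all $m$ such that $\langle p,m+1\rangle$ belongs to the conjectured language, and let it be empty if $M_e$ diverges. These sets are uniformly r.e. If $M_e$ learns $p*S$ behaviorally correctly, then $H_p(\tau)=S$ for almost all initial segments $\tau$ of each text for $S$.

*Proof of Part 1.* For each $p$, run the following diagonalization in the style of Barzdins [4]. It maintains a sequence $\sigma$ and a finite set $R$, both initially empty. In each round, search for a $\tau\succeq\sigma$ with no entry in $R$ and an $x\in H_p(\tau)\setminus\mathit{content}(\tau)$. Add $x$ to $R$. Then replace $\sigma$ by $\tau$ followed by the least number outside $R\cup\mathit{content}(\tau)$.

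Let $G_p$ be the r.e. set of numbers that ever occur in $\sigma$. If all rounds end, the sequences $\sigma$ converge to a text for $G_p$ on which $H_p$ is wrong infinitely often. So $M_e$ fails on $p*G_p$.

Otherwise call $p$ *stuck*, and let $R_p$ be the final value of $R$. Then $M_e$ fails on $p*\overline{R_p}$, because success on a text extending $\sigma$ would end the round. The stuck $p$ form a $K$-r.e. set, and $p\mapsto R_p$ is partial $K$-recursive.

Let $X=A\oplus\overline A$. For $p=\langle e,i\rangle$, take the language $p*G_p$ if $i\in X$, and $p*\overline{R_p}$ if $i\notin X$ and $p$ is stuck. This class is in $\mathit{DisQ}_A$ by Lemma 2(4). If $M_e$ learns it, then $i\in X$ iff $\langle e,i\rangle$ is stuck. So $X$ is $K$-r.e., which means $A\le_T K$.

*Proof of Part 2.* Let $(A_t)$ be a recursive approximation of $A$. For each $p=\langle e,i\rangle$ we build a set $S_p$. It will be $A$-r.e. uniformly in $p$, and r.e., though not uniformly.

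The construction is recursive. It maintains a sequence $\sigma$, a finite set $R$ of *reserved* numbers, and a threshold $b$. It also enumerates sets $F_x$ of binary strings of length $x$. Initially $b=0$ and everything else is empty. Stage $t\ge1$ has three steps.

- Step 1. Let $u=\max(R\cup\{0\})$. If $A_t{\upharpoonright}u\ne A_{t-1}{\upharpoonright}u$, set $b=t$.
- Step 2. For each $x$ with $b<x\le t$, put $A_t{\upharpoonright}x$ into $F_x$.
- Step 3. Let $R^-=\{z\in R\mid A_t{\upharpoonright}z\notin F_z\}$. Look for a $\tau\succeq\sigma$ of length at most $t$ over $I_t\setminus R^-$, and an $x\notin\mathit{content}(\tau)$ with $b<x<t$ that enters $H_p(\tau)$ within $t$ steps. If there is such a pair, take the first, call the stage *successful*, and do the following:
  - declare $x$ the *successor* of each $z\in R\setminus R^-$, and set $R=R^-\cup\{x\}$;
  - replace $\sigma$ by $\tau$ followed by all numbers $\le t$ outside the new $R$;
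  - set $b=t$.

Between stages, $R$ and $\mathit{content}(\sigma)$ are disjoint and bounded by $b$. In particular, no number is reserved twice, and $F_x$ does not change once $x$ has been reserved. Define
$$S_p=\{x\mid x\text{ occurs in }\sigma\text{ at some stage}\}\cup\{x\mid A{\upharpoonright}x\in F_x\}.$$

*Claim.* There is no infinite chain $z_0<z_1<\cdots$ in which each $z_{k+1}$ is the successor of $z_k$.

*Proof of Claim.* Suppose $x$ becomes the successor of $z$ at stage $t$. Since $b<x$ at that moment, $b$ has not been reset since the beginning of stage $x$. So $R$, $u$, and $A_s{\upharpoonright}u$ have been constant over the stages $s$ with $x\le s\le t$, and
$$F_x=\{A_s{\upharpoonright}x\mid x\le s\le t\}.$$
As $z\le u$ and $A_t{\upharpoonright}z\in F_z$, each string in $F_x$ extends a string in $F_z$.

An infinite chain would be recursive, and the finite sets $F_{z_k}$ could be computed explicitly. For $k\ge j$, the string $A_{z_k}{\upharpoonright}z_k\in F_{z_k}$ extends a member of $F_{z_j}$. Letting $k$ grow gives $A{\upharpoonright}z_j\in F_{z_j}$ for all $j$. Given $n$, search for a $k$ with $z_k>n$ such that all strings in $F_{z_k}$ agree at position $n$. Such a $k$ exists because the approximation converges, and the common value is $A(n)$. So $A$ would be recursive.

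qed Claim.

*Case 1: Infinitely many stages are successful.*

By the claim, each reserved number leads through successors to a number, at least as large, that stays reserved forever. So infinitely many numbers stay reserved. Such a $z$ never occurs in $\sigma$. It satisfies $A_t{\upharpoonright}z\notin F_z$ at all later successful stages, hence $A{\upharpoonright}z\notin F_z$. Thus $z\notin S_p$.

Every other number is eventually appended to $\sigma$. So the sequences $\sigma$ converge to a recursive text for $S_p$, and $S_p$ is r.e. Each permanently reserved $z$ was found in $H_p(\tau)$ for an initial segment $\tau$ of this text, and different $z$ give different $\tau$. Hence $M_e$ fails on $p*S_p$.

*Case 2: Only finitely many stages are successful.*

Then $\sigma$ and $R$ settle, and so does $b$. For the final $b$, Step 2 puts every $x>b$ into $S_p$. So $S_p$ is cofinite. The set $R^-$ settles on $\{z\in R\mid A{\upharpoonright}z\notin F_z\}$, which is disjoint from $S_p$.

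If $M_e$ learned $p*S_p$, some $\tau\succeq\sigma$ over $S_p$ would have $H_p(\tau)=S_p$. This $\tau$, with any $x>b$ outside its content, would make a further stage successful. So $M_e$ fails on $p*S_p$ in this case too.

Thus $\{p*S_p\mid p\in\mathbb N\}$ is a class of r.e. languages outside $\mathit{BcTxt}$. It is in $\mathit{DisQ}_A$ by Lemma 2(4). □

## 5 Discussion

Theorems 1, 3, and 4 characterize every inclusion between two query types. Figure 2 gives the comparison with the Gold-style types. The entries 'always' and 'never' follow from Figure 1 by monotonicity. The entries 'recursive' in the rows for $\mathit{LimTxt}$ and $\mathit{ConsvTxt}[K]$ follow from Figure 1 and Theorem 2(2) with $B=\emptyset$. The other entries are Theorems 5–8.

| $\mathcal G$ | $\mathcal G\subseteq\mathit{DisQ}_A$ | $\mathcal G\sqsubseteq\mathit{DisQ}_A$ | $\mathcal G\subseteq\mathit{SupQ}_A$ | $\mathit{DisQ}_A\subseteq\mathcal G$ | $\mathit{SupQ}_A\subseteq\mathcal G$ |
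|---|---|---|---|---|---|
| $\mathit{ConsvTxt}$ | PA | PA or high | always | never | never |
| $\mathit{LimTxt}$ | PA | PA or high | always | recursive | never |
| $\mathit{ConsvTxt}[K]$ | $K\le_T A$ | high | always | recursive | recursive |
| $\mathit{BcTxt}$ | $K\le_T A$ | high | high | recursive | never |
| $\mathit{LimTxt}[K]$ | $K\le_T A$ | high | high | $A''\le_T K'$ | $A''\le_T K'$ |

Fig. 2. Each entry is a necessary and sufficient condition on $A$.

Jain, Lange, and Zilles observed that classes of recursive languages witness all their separations. The first two columns show that this depends on the choice of $\emptyset$ and $K$. For a high set $A$ that does not compute $K$, disjointness queries replace behaviorally correct learners on all classes of recursive languages, but not on all classes of r.e. languages.

It remains to see whether Corollary 1 has a counterpart for superset queries. By Theorem 2(2) and Lemma 2(1), distinct comparable degrees give distinct types $\mathit{SupQ}_A$. Incomparable degrees need not. The method used below, controlling the jumps of hyperimmune-free sets inside a $\Pi_1^0$ class, is not new; cf. Jockusch and Soare [13] and Ng, Stephan, Yang, and Yu [18].

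**Theorem 9** *There are Turing incomparable sets $A$ and $B$ with $\mathit{SupQ}_A=\mathit{SupQ}_B$.*

*Proof.* It suffices to find hyperimmune-free sets with $A'\equiv_T B'$ and $B\not\le_T A$. Then Theorem 2(1) gives equality, and Theorem 2(2) excludes $A<_T B$.

We first build a tree on which the jump is continuous. A computation with a finite oracle string is allowed as many steps as the string has bits. Let $T_0$ be the identity on binary strings. At stage $s$, look for the length-lexicographically least $\sigma$, of length $e$ say, such that $\varphi_e^{T_s(\sigma)}(e)$ diverges but $\varphi_e^{T_s(\tau)}(e)$ converges for some $\tau\succeq\sigma$ of length at most $s$. If there is one, put $T_{s+1}(\sigma\rho)=T_s(\tau\rho)$ for all $\rho$. All other values stay unchanged.

Each $\sigma$ is chosen at most once after its proper prefixes have ceased to be chosen. So $T=\lim_s T_s$ exists, is $K$-recursive, and preserves extension and incomparability. The sets $T(Z)=\bigcup_n T(Z{\upharpoonright}n)$ are exactly the common paths of all $T_s$, so they form a $\Pi_1^0$ class. By construction,
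$$e\in T(Z)'\iff\varphi_e^{T(Z\upharpoonright e)}(e)\text{ converges}.$$
Hence $Z\mapsto T(Z)'$ is continuous, and $T(Z)'\equiv_T Z\oplus K$ uniformly.

Next we define a set $F\le_T K$, writing $\triangle$ for symmetric difference. Let $n$ code the pair $(\sigma,e)$, and suppose $F{\upharpoonright}n$ is known. Put $Y=\sigma0^\infty$ and $\rho=(Y\triangle F){\upharpoonright}n$. Find a position $x$ at which $T(\rho0)$ and $T(\rho1)$ differ. Using $K$, decide whether $\varphi_e^{T(Y)}(x)$ converges. If it does, choose $F(n)$ so that $T(Y\triangle F)(x)$ differs from its value. Otherwise let $F(n)=0$.

By continuity of the jump, the sets
$$C_e=\{Z\mid\varphi_e^{T(Z)}\text{ is total}\},\qquad E_e=\{Z\mid\varphi_e^{T(Z)}=T(Z\triangle F)\}$$
are closed. Each $E_e$ omits all $\sigma0^\infty$ and so is nowhere dense. By the Baire category theorem, there is a $Z$ outside all $E_e$ such that neither $Z$ nor $Z\triangle F$ lies on the boundary of any $C_e$. Let $A=T(Z)$ and $B=T(Z\triangle F)$. Then $B\not\le_T A$ and $A'\equiv_T Z\oplus K\equiv_T B'$.

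If $\varphi_e^A$ is total, then $Z$ is an interior point of $C_e$. So for some $\sigma\preceq Z$, the function $\varphi_e^X$ is total for every $X$ in the $\Pi_1^0$ class $\{T(Y)\mid\sigma\preceq Y\}$. By effective compactness, these functions have a common recursive bound. Thus $A$ is hyperimmune-free, and the same argument applies to $B$. □

For these two sets, $\mathit{DisQ}_A$ and $\mathit{DisQ}_B$ are incomparable by Theorem 4(1). So the weaker kind of query distinguishes hypothesis spaces that the stronger kind does not.

For $B\le_T A$, Lemma 6 identifies the existence of inner lists with domination. We do not know whether, for incomparable $A$ and $B$, the condition in Theorem 1 coincides with a previously studied relation between degrees.
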